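# Term Similarities of Every Fixed Order in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two terms are similar to first order if they occur in the same documents, and similar to order $t+1$ if their order-$t$ similarities to other terms agree. Gollapudi and Panigrahy proposed such measures, computed by hashing, as a substitute for Latent Semantic Indexing (LSI). The matrices involved are dense and depend nonlinearly on the data.

We show that they need not be formed. Take a term-document matrix with $N$ nonzero, polynomially bounded counts, and fix $t$. In time $N(\log N/\varepsilon)^{O(t)}$ we multiply its order-$t$ Jaccard or containment matrix by a nonnegative vector of polynomial range, with relative error $\varepsilon$ in every coordinate. In the same time we evaluate a locality-sensitive hash for the order-$t$ Jaccard similarity on all terms. We also obtain low-rank approximations with additive spectral error and, with a further factor $2^{O(\sqrt{\log N})}$, an embedding that approximates all commute times.

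The main tool is a closure theorem: approximate access to the row and column sums of nonnegative matrices survives every matrix product whose multiplication is replaced by a separately sublinear function.

## Categories and Subject Descriptors

H.3.3 [Information Search and Retrieval]; F.2.1 [Numerical Algorithms and Problems]

## Keywords

Higher-order similarity, locality-sensitive hashing, implicit matrices

## 1. INTRODUCTION

Related terms need not share a document. LSI detects such relationships through a singular value decomposition. Gollapudi and Panigrahy [16] suggested comparing terms by their documents and then comparing the resulting rows of similarities. For a nonnegative matrix $M$ with row sums $r_i>0$, put

$$\mathrm{Ov}(M)_{ij}=\sum_k\min(M_{ik},M_{jk}),$$

$$\mathrm{Jac}(M)_{ij}=\frac{\mathrm{Ov}(M)_{ij}}{r_i+r_j-\mathrm{Ov}(M)_{ij}},\qquad \mathrm{Con}(M)_{ij}=\frac{\mathrm{Ov}(M)_{ij}}{r_i}.$$

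These are the overlap, the symmetric Jaccard similarity and the asymmetric containment. A *similarity matrix of order $t$* arises from the term-document matrix $A$ by $t$ applications of Jac or Con, in any combination.

Direct evaluation takes at least quadratic time. Feeding one round of min-hash estimates into the next is faster, but can fail badly. Let terms and documents be the points and lines of a projective plane of order $s$. Distinct terms have Jaccard similarity $1/(2s+1)$ at order one and $1-O(1/s)$ at order two. With $k\ll\sqrt s$ hash functions, a term collides only with points on the $k$ lines it selects. The estimated rows of most pairs therefore share at most $k^2$ nonzero positions, although their expected sums are about $s/2$. The next order depends on entries that are too small for the sketch to see.

### 1.1 Contributions of this Study

**THEOREM 1.** *Let $A$ have nonnegative integer entries at most $N^{O(1)}$, with $N$ nonzero entries and no zero row or column. Fix $t\ge1$, let $S$ be a similarity matrix of order $t$, let $0<\varepsilon\le 1/10$, and write $T=N(\log N/\varepsilon)^{O(t)}$. There are randomized algorithms, using unit-cost real arithmetic, for the following tasks.*

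*(a) Given $x\ge0$ with nonzero entries between $N^{-O(1)}$ and $N^{O(1)}$, compute every coordinate of $Sx$ and $S^\top x$ within a factor $1\pm\varepsilon$, in time $T$.*

*(b) If the last operation defining $S$ is Jac, hash all terms in time $T$ so that $i$ and $j$ collide with probability $(1\pm\varepsilon)S_{ij}\pm N^{-c}$, for any fixed $c$.*

*(c) Compute, in factored form, a matrix of rank at most $k$ within $\sigma_{k+1}(S)+\varepsilon\|S\|$ of $S$ in spectral norm, in time $T+N(k\log N/\varepsilon)^{O(1)}$.*

*(d) Consider the random walk whose steps from $i$ are proportional to row $i$ of $S$. Embed the terms in dimension $O(\varepsilon^{-2}\log N)$ so that squared distances within each connected component equal commute times up to $1\pm\varepsilon$, in time $T\cdot2^{O(\sqrt{\log N})}$.*

*Parts (a), (c) and (d) succeed with probability at least $0.9$. Constants other than the one in the exponent $O(t)$ may depend on $t$.*

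The proof rests on general results about matrices accessible only through approximate row and column sums.

- This access is closed under a large class of nonlinear matrix products (Theorem 3). The condition on the nonlinearity is necessary in the oracle model, up to polylogarithmic factors (Proposition 1).
- It suffices for weighted min-hashing of all rows (Theorem 2), for spectral-norm approximation (Theorem 4), and for relative approximation of a graph Laplacian (Theorem 6).

Gollapudi and Panigrahy ask whether hashing yields a low-rank approximation of $A$. Theorem 4 gives a positive answer with additive error: their threshold samples, taken for terms and for documents, approximately determine the degree-normalized matrix. They also ask whether a reduced similarity graph retains clustering and commute times. Theorem 6 gives a compact operator that retains all cuts and commute times, by a construction different from their truncation.

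### 1.2 Related Work

Min-hashing [6] and its weighted versions [8, 16, 18] take an explicit vector as input. We use the dart description of [8], and both the record skipping (Method 1) and the threshold sampling (Method 2) of [16]. NodeSketch [26] hashes recursively, but targets a different notion of proximity.

Cohen [10] estimates reachability counts, and Cohen and Lewis [12] sample from products of nonnegative matrices. Sketches also handle entrywise norms of one product [25], an entrywise function of a streamed matrix [20], and concave functions of frequencies [11]. These results treat one nonlinear layer over exactly accessible data. Our Lemmas 1 and 2 adapt Count-Min search [13] and sampling ideas from [1, 11, 17]. The new feature is that their input and output are the same kind of noisy oracle, so layers can be nested. We know of no earlier subquadratic algorithm covering every fixed order.

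Jambulapati, Shiragur and Sidford [19] recover a spectral approximation of a Laplacian from polylogarithmically many exact products in $\tilde O(n^2)$ time. Bakshi et al. [3] sparsify kernel graphs using approximate row sums, at a cost polynomial in the inverse of the smallest entry. Theorem 6 tolerates relative errors and zero entries, and takes almost-linear time for polynomially bounded weights. Its output is a linear operator, whereas theirs are graphs. We borrow an entropy inequality from [4], recursion on cut edges from [23], and the resistance embedding from [22].

Approximation from sampled rows and columns appears in [15], and coordinated sampling for matrix products in [14]. For explicit matrices, [9] obtains relative Frobenius error, which we do not claim.

## 2. MODELS AND PRELIMINARIES

Real arithmetic and draws of uniform, exponential and Gaussian variables have unit cost. We write $x\approx_\eta y$ if $e^{-\eta}y\le x\le e^\eta y$ coordinatewise. Accuracy parameters are at most $1/10$.

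Input matrices are nonnegative and have at most $n$ rows and columns. For requested accuracy $\eta$, let $\Lambda\ge\log_2(n/\eta)$ be an integer such that all nonzero entries lie in $[2^{-\Lambda},2^\Lambda]$. A number is *moderate* if it is zero or lies in $[2^{-O(\Lambda)},2^{O(\Lambda)}]$. When passing to a matrix with moderate entries, we enlarge $\Lambda$ by a constant factor.

An event holds *with high probability* (whp) if it fails with probability at most $2^{-c\Lambda}$, for a constant $c$ of our choice. Our algorithms take $2^{O(\Lambda)}$ steps, so we take union bounds without comment.

*Definition 1.* A *sum oracle* for $M$ receives an accuracy $\eta$ and a set $X$ of columns or rows. It returns a vector $\approx_\eta M\mathbf 1_X$ or $\approx_\eta M^\top\mathbf 1_X$, respectively. The errors may be adversarial.

By rounding and binary expansion, $O(b+\log(1/\eta))$ calls of accuracy $\eta/2$ answer a *weighted query* $Mx$, where $x\ge0$ has nonzero entries in $[2^{-b},2^b]$.

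*Definition 2.* A procedure with accuracy $\eta$ is *cheap* if it makes $(\Lambda/\eta)^{O(1)}$ oracle calls and takes $n(\Lambda/\eta)^{O(1)}$ further steps.

*Definition 3.* A function $f:[0,\infty)\to[0,\infty)$ is *sublinear* if $f(0)=0$, $f$ is nondecreasing, and $f(s)/s$ is nonincreasing.

Examples are $s$, $\sqrt s$, $\min(s,a)$, $\log(1+s)$ and $\mathbf 1[s>0]$. For sublinear $f$, the relation $x\approx_\eta y$ implies $f(x)\approx_\eta f(y)$.

We use the *Schur test*: a matrix with absolute row sums at most $\alpha$ and absolute column sums at most $\beta$ has norm at most $\sqrt{\alpha\beta}$.

### 2.1 Overview of the algorithmic approach

1. A sum oracle can list the entries that exceed given column thresholds. Random thresholds then give consistent samples of every row.
2. Suitable threshold distributions give sums of sublinear functions of the entries. Applying this on both sides of a product gives a sum oracle for the next order.
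3. Consistent samples of rows and columns determine a matrix approximately in spectral norm.
4. Hashing random-walk distributions splits a graph into well-connected buckets. Inside them, the additive error of step 3 becomes a relative error.

## 3. HASH FUNCTIONS FOR IMPLICIT MATRICES

### 3.1 Listing entries

Given column thresholds $\theta_k>0$, each moderate or infinite, define the *load* of row $i$ as $\sum_k\min(1,M_{ik}/\theta_k)$.

**LEMMA 1.** *Let $K\ge1$. With $(K\Lambda/\eta)^{O(1)}$ calls of accuracy $\Omega(\eta)$ and $n(K\Lambda/\eta)^{O(1)}$ further steps, one can list at most $3K$ columns for each row, with estimates $\hat M_{ik}$. Whp, for every row of load at most $K$, the list contains all $k$ with $M_{ik}\ge\theta_k$, and every listed estimate satisfies $\hat M_{ik}\approx_\eta M_{ik}$.*

**PROOF.** Put the columns at the leaves of a complete binary tree. Fix a row $i$ of load at most $K$, and let $v(u)$ be the sum of $M_{ik}/\theta_k$ over the leaves below node $u$. At each depth, $\sum_u\min(1,v(u))\le K$.

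Color the nodes at each depth independently with $\lceil16K/\eta\rceil$ colors. One weighted query per color and depth estimates the total of that color to accuracy $\eta/4$, for all rows at once. Let $Z$ be the contribution of the other nodes with the color of $u$. Then $\mathbb E\min(1,Z)\le\eta/16$, so $\Pr[Z>\eta/8]\le1/2$. The minimum answer over $O(\Lambda)$ colorings therefore satisfies, whp for all such rows and all nodes,

$$e^{-\eta/4}v(u)\le\hat v(u)\le e^{\eta/4}\bigl(v(u)+\eta/8\bigr).$$

For each row, descend from the root and keep the children with $\hat v(u)\ge1/2$. Abandon the row if more than $3K$ nodes are kept at one depth.

In a row of load at most $K$, every kept node has $v(u)\ge1/3$. The row is thus never abandoned, and $\hat v(u)\approx_\eta v(u)$ at kept nodes. A leaf with $v\ge1$ is kept along with all its ancestors. Output $\hat M_{ik}=\theta_k\hat v(k)$ for the kept leaves. $\square$

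### 3.2 Weighted min-hashing

**THEOREM 2.** *Suppose $M$ has no zero row. A cheap procedure, with calls of accuracy $\Omega(\eta)$, computes a hash $MH(i)$ for every row. There are events $E^-_{ij},E^+_{ij}$, determined by the procedure's own randomness, with*

$$\Pr[E^-_{ij}]\ge e^{-\eta}\mathrm{Jac}(M)_{ij},\qquad \Pr[E^+_{ij}]\le e^{\eta}\mathrm{Jac}(M)_{ij},$$

*such that whp, for all pairs, $E^-_{ij}\Rightarrow MH(i)=MH(j)\Rightarrow E^+_{ij}$.*

**PROOF.** In each column take a unit-intensity Poisson process of *darts*, with heights in $(0,2^{\Lambda+1}]$ and positive arrival times. A dart in column $k$ lies *under* a vector $x$ if its height is at most $x_k$. A *record* is a dart lower than all earlier darts in its column.

After a record of height $y$, the next arrives after an exponential time of rate $y$, at a uniform height in $(0,y)$. We generate only records. Up to any moderate time, whp each column has $O(\Lambda)$ records, all of moderate height.

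Estimate the row sums by $\hat r$, and let $Q$ be a large multiple of $\Lambda$. Assign to row $i$ the power of two $\lambda$ with $Q\le\lambda\hat r_i<2Q$. There are $O(\Lambda)$ such values. For each, let $\theta_k$ be the least height in column $k$ up to time $\lambda$, or infinity if there is no dart. The finite part of $\theta_k$ has density at most $\lambda$, so

$$\mathbb E\min(1,M_{ik}/\theta_k)=O(\Lambda\lambda M_{ik}).$$

By a Chernoff bound, the rows assigned to $\lambda$ have load $O(\Lambda Q)$ whp. Apply Lemma 1 with accuracy $\eta/2$. Let $MH(i)$ be the earliest record up to time $\lambda$ under the estimated row, with unlisted entries set to zero.

Whp the earliest dart under $e^{-\eta/2}M_i$ arrives by time $\lambda$. It is a record, its column is listed, and it lies under the estimated row. Hence $MH(i)$ lies under $e^{\eta/2}M_i$, and no earlier dart lies under $e^{-\eta/2}M_i$.

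Let $a$ and $b$ be the coordinatewise minimum and maximum of $M_i$ and $M_j$, so that $\mathrm{Jac}(M)_{ij}=\|a\|_1/\|b\|_1$. Let $E^-_{ij}$ say that the earliest dart under $e^{\eta/2}b$ lies under $e^{-\eta/2}a$. This event has the stated probability and forces a collision.

Let $E^+_{ij}$ say that some dart under $e^{\eta/2}a$ has no earlier dart under $e^{-\eta/2}b$. A collision implies this event. The expected number of such darts is

$$\int_0^\infty e^{\eta/2}\|a\|_1\exp\bigl(-\tau e^{-\eta/2}\|b\|_1\bigr)\,d\tau=e^\eta\,\mathrm{Jac}(M)_{ij}.\qquad\square$$

## 4. HIGHER-ORDER SIMILARITIES VIA SUM ORACLES

### 4.1 Sublinear sums

**LEMMA 2.** *Let $F_k$ be given sublinear functions, one per column. For $i$ in a given set of rows, let $w_{ik}$ be moderate numbers with*

$$F_k(M_{ik})/16\le w_{ik}\le F_k(M_{ik}).$$

*Suppose that in time $(\Lambda/\eta)^{O(1)}$ one can evaluate $F_k$, and can turn any $x\approx_\eta M_{ik}$ into $\hat w_{ik}\approx_{c\eta}w_{ik}$, where $(c+1)\eta\le1/10$. Then a cheap procedure, with calls of accuracy $\Omega(\eta)$, whp estimates all the sums $\sigma_i=\sum_kw_{ik}$ to accuracy $(c+1)\eta$.*

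Let $Q$ be a large multiple of $\Lambda/\eta^2$, and put $g(x,U)=\max(1,x)\,\mathbf 1[U\le x]$. The scale $\lambda$ below runs over $O(\Lambda)$ consecutive powers of two. It starts low enough that all $\lambda\sigma_i<Q$, and ends high enough that all nonzero $\lambda\sigma_i\ge4Q$.

---

**Algorithm 1** SUBLINEARSUMS

1. For each $\lambda$, draw independent uniform $U_k\in(0,1)$.
2. Let $\theta_k$ be the least power of two $s\in[2^{-\Lambda},2^\Lambda]$ with $U_k\le2\lambda F_k(s)$, or infinity if there is none.
3. Apply Lemma 1 with $K=O(\Lambda Q)$, and set $Y_i(\lambda)=\sum_{k\text{ listed}}g(\lambda\hat w_{ik},U_k)$.
4. For row $i$, return $Y_i(\lambda)/\lambda$ at the least $\lambda$ with $Y_i(\lambda)\ge2Q$, or zero if there is none.

---

**PROOF.** For $v=M_{ik}>0$, summing over the possible finite thresholds $s$ gives

$$\mathbb E\min(1,v/\theta_k)\le2\lambda F_k(v)+\sum_{s>v}\frac vs\,2\lambda F_k(s)=O(\Lambda\lambda w_{ik}),$$

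because $F_k(s)/s\le F_k(v)/v$. Consider a row and scale with $\lambda\sigma_i\le8Q$. By a Chernoff bound its load is at most $K$ whp.

Suppose $U_k\le\lambda w_{ik}$. The largest power of two $s\le M_{ik}$ has $F_k(s)\ge F_k(M_{ik})/2\ge w_{ik}/2$. Thus $\theta_k\le M_{ik}$, and $k$ is listed. Since $g$ is nondecreasing in $x$,

$$\sum_k g(\lambda e^{-c\eta}w_{ik},U_k)\le Y_i(\lambda)\le\sum_k g(\lambda e^{c\eta}w_{ik},U_k).$$

The outer sums do not depend on the oracle's errors. Their means are $e^{\mp c\eta}\lambda\sigma_i\le9Q$, and each is a constant plus a sum of independent Bernoulli variables. Each is therefore within $\eta Q/4$ of its mean whp.

It follows that step 4 rejects scales with $\lambda\sigma_i<Q$ and accepts a scale with $4Q\le\lambda\sigma_i<8Q$. If $\sigma_i>0$, the chosen scale has $Q\le\lambda\sigma_i<8Q$, and there $Y_i(\lambda)\approx_{(c+1)\eta}\lambda\sigma_i$. If $\sigma_i=0$, the output is zero. $\square$

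### 4.2 The closure theorem

**THEOREM 3.** *Let $\varphi$ be a fixed function that is sublinear in each of its two arguments and can be evaluated in constant time. Given sum oracles for $M$ and $M'$, cheap procedures with calls of accuracy $\Omega(\eta)$ whp answer sum queries of accuracy $\eta$ for*

$$(M\odot_\varphi M')_{ij}=\sum_k\varphi(M_{ik},M'_{kj}).$$

*If $M$ has no zero row, the same holds for $\mathrm{Jac}(M)$ and $\mathrm{Con}(M)$.*

**PROOF.** It suffices to reach accuracy $O(\eta)$ for sufficiently small $\eta$.

*Products.* Given a set $X$ of columns, define the sublinear functions

$$G_k(s)=\sum_{j\in X}\varphi(s,M'_{kj}).$$

We need $\sum_kG_k(M_{ik})$ for every $i$. Take a geometric grid of ratio $e^\eta$ covering $[2^{-\Lambda-1},2^{\Lambda+1}]$. It has $O(\Lambda/\eta)$ points. For each grid point $s$, apply Lemma 2 to $M'$, with $F_j=\mathbf 1[j\in X]\,\varphi(s,\cdot)$, weights equal to the values of $F_j$, and $c=1$. This gives $\hat G_k(s)\approx_{2\eta}G_k(s)$ for all $k$. Define

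$$F_k(v)=2\max_s\ \hat G_k(s)\min(1,v/s).$$

A maximum of sublinear functions is sublinear. Since $G_k(s)\min(1,v/s)\le G_k(v)$, we have $F_k\le4G_k$. Taking the grid point just below $v$ shows that $F_k(v)\ge G_k(v)$ on $[2^{-\Lambda},2^\Lambda]$.

From $x\approx_\eta M_{ik}$, a table lookup gives $G_k(M_{ik})$ to accuracy $4\eta$. Lemma 2, now applied to $M$ with $w_{ik}=G_k(M_{ik})$, answers the query. Transposed queries are symmetric.

*Containment.* The matrix $W=\mathrm{Ov}(M)$ equals $M\odot_{\min}M^\top$, so it has a sum oracle. Compute $\hat r\approx_\eta r$. Since $\mathrm{Con}(M)=\mathrm{diag}(r)^{-1}W$, rescaling the answers or the queries by $1/\hat r$ suffices.

*Jaccard similarity.* Put $u_{ij}=W_{ij}/(r_i+r_j)\le1/2$. Then

$$\mathrm{Jac}(M)_{ij}=\frac{u_{ij}}{1-u_{ij}}\in[u_{ij},2u_{ij}].$$

For each of $O(\Lambda)$ powers of two $\rho$, treat the rows with $\rho\le\hat r_i<2\rho$ together. Apply Lemma 2 to $W$ with

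$$w_{ij}=\mathbf 1[j\in X]\,\mathrm{Jac}(M)_{ij},\qquad F_j(s)=\mathbf 1[j\in X]\,\frac{4s}{\rho+\hat r_j}.$$

The inequalities $F_j(W_{ij})/16\le w_{ij}\le F_j(W_{ij})$ hold for these rows. An estimate $x\approx_\eta W_{ij}$ gives $\min(1/2,\,x/(\hat r_i+\hat r_j))\approx_{2\eta}u_{ij}$. On $(0,1/2]$ the map $u\mapsto u/(1-u)$ at most doubles logarithmic errors, so we may take $c=4$. $\square$

## 5. LOW-RANK APPROXIMATION FROM HASH SAMPLES

Consistent samples are strongly dependent. In the all-ones matrix, every row selects the same few columns, so the reweighted sample is far from the matrix in spectral norm. We combine row and column samples through a polynomial.

Call a matrix *fast* if it and its transpose can be applied to any real vector in time $n(\Lambda/\varepsilon)^{O(1)}$.

**THEOREM 4.** *Let $a\ge M\mathbf 1$ and $b\ge M^\top\mathbf 1$ be given positive moderate vectors. A cheap procedure, with calls of accuracy $(\varepsilon/\Lambda)^{O(1)}$, whp constructs a fast matrix $\tilde M$ with*

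$$\bigl\|\mathrm{diag}(a)^{-1/2}(M-\tilde M)\,\mathrm{diag}(b)^{-1/2}\bigr\|\le\varepsilon.$$

**PROOF.** Round $a$ and $b$ up to powers of two, which costs a factor two in the error. Put $f_\tau(v)=\min(v,2\tau)-\min(v,\tau)$. Every entry $v$ of $M$ satisfies

$$v=2f_{2^{-\Lambda-1}}(v)+\sum_{s=-\Lambda}^{\Lambda}f_{2^s}(v).$$

The normalized matrix is thus a sum of $O(\Lambda^3)$ pieces. A piece has entries $B_{ij}=f_\tau(M_{ij})/\sqrt{\alpha\beta}$ on the rows with $a_i=\alpha$ and the columns with $b_j=\beta$.

Fix a piece, and put $p=\alpha/\tau$ and $q=\beta/\tau$. Its entries are at most $1/\sqrt{pq}$, and $\|B\|\le1$ by the Schur test. Its columns have squared norm at most $1/p$, and its rows at most $1/q$.

*Sampling.* Let $\zeta$ be small and let $Q$ be a large multiple of $\Lambda/\zeta^2$. Independently sample the columns of the piece with probability $\pi=\min(1,Q/p)$ and its rows with probability $\pi'=\min(1,Q/q)$. Let $S_c,S_r$ be diagonal, with entries $\pi^{-1/2}$ and $\pi'^{-1/2}$ at sampled indices and zero elsewhere. Define

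$$C=BS_c,\qquad R=S_rB,\qquad G=S_rBS_c.$$

Give sampled columns threshold $\tau$ and all others threshold infinity. Every row of the piece has load at most $2\pi p\le2Q$ whp, and deterministically so if $\pi=1$. Lemma 1 lists all entries $M_{ij}\ge\tau$ in sampled columns to accuracy $\zeta$. Do the same for the transpose. Applying $f_\tau$ to the estimates gives matrices $\hat C,\hat R,\hat G=S_r\hat C$ with $O(nQ)$ nonzero entries.

An estimate of $f_\tau(M_{ij})$ errs by $O(\zeta\tau)$, and errs only if $M_{ij}>\tau/2$. A row has at most $2p$ such entries, of which at most $4\pi p$ are in sampled columns. A column has at most $2q$, of which at most $4\pi'q$ are in sampled rows. By the Schur test, $\hat C,\hat R,\hat G$ are within $O(\zeta)$ of $C,R,G$, and all have norm $O(1)$. The same counts show that the columns of $R$ have squared norm at most $4/p$.

*Concentration.* We use the matrix Bernstein inequality [24]. If $Z_j$ are independent centered matrices of dimensions at most $n$, and $\|Z_j\|$, $\|\sum\mathbb EZ_jZ_j^\top\|$ and $\|\sum\mathbb EZ_j^\top Z_j\|$ are all at most $\nu$, then $\|\sum Z_j\|\le\zeta$ except with probability $2n\,e^{-\zeta^2/(3\nu)}$, for $\zeta\le1$.

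Suppose $X,Y$ are independent of $S_c$, have norm $O(1)$, and have columns of squared norm $O(1/p)$. Then $XS_c^2Y^\top-XY^\top$ is zero if $\pi=1$. Otherwise it is such a sum with $\nu=O(1/Q)$, and has norm at most $\zeta$ whp. Apply this to $(B,B)$, to $(B,R)$, and in transposed form. Up to errors of norm $\zeta$,

$$CC^\top\simeq BB^\top,\qquad CG^\top=BS_c^2R^\top\simeq BR^\top,\qquad R^\top R\simeq B^\top B.$$

Hence $\hat C\hat C^\top$ and $\hat C\hat G^\top\hat R$ are within $O(\zeta)$ of $BB^\top$ and $BB^\top B$.

*Reconstruction.* Take $\zeta=m^{-3}$ and set

$$\tilde B=\sum_{s=0}^{m-1}(I-\hat C\hat C^\top)^s\,\hat C\hat G^\top\hat R.$$

This is within $O(m^2\zeta)$ of

$$\sum_{s=0}^{m-1}(I-BB^\top)^sBB^\top B=B-(I-BB^\top)^mB.$$

The last term has norm at most $\max_{0\le x\le1}x(1-x^2)^m\le m^{-1/2}$. Choose $m=\Theta(\Lambda^6/\varepsilon^2)$, add the pieces, and undo the normalization. $\square$

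All pieces may share uniform variables $U_j$ for columns and $U'_i$ for rows. For an explicit matrix, the construction then needs only the entries with $U_j\le QM_{ij}/a_i$ or $U'_i\le QM_{ij}/b_j$. These are the samples of Method 2 in [16], of expected size at most $Q$ per row or column.

In particular, take $M=A$ and let $a,b$ be its row and column sums. These sums and the sampled entries determine the normalized term-document matrix to within $\varepsilon$. They therefore give rank-$k$ approximations of it with error at most $\sigma_{k+1}+2\varepsilon$, for all $k$ at once.

**COROLLARY 1.** *At the cost stated in Theorem 4, one can whp construct a fast $\tilde M$ with $\|M-\tilde M\|\le\varepsilon\|M\|$.*

**PROOF.** Assume $M\ne0$. Let $Z=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$ and $\ell=\lceil\log_22n\rceil$. Try $\sigma=2^{-\Lambda},2^{-\Lambda+1},\dots$ in turn. By weighted queries compute

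$$\hat x\approx_{0.1}x=\sum_{s=0}^{\ell}(Z/\sigma)^s\mathbf 1,\qquad \hat y\approx_{0.1}Z\hat x,$$

and accept if $\hat y\le2\sigma\hat x$.

If $\sigma\ge2\|M\|$, then $Zx/\sigma=x-\mathbf 1+(Z/\sigma)^{\ell+1}\mathbf 1\le x$, so $\sigma$ is accepted. The first accepted value thus has $\sigma\le4\|M\|$ and $Z\hat x\le3\sigma\hat x$. Since $\hat x>0$, the latter implies $\|M\|\le3\sigma$, so $\hat x$ is moderate.

Write $\hat x=(u,v)$. Apply Theorem 4, with error $\varepsilon/12$, to $\mathrm{diag}(u)M\,\mathrm{diag}(v)$ with $a_i=3\sigma u_i^2$ and $b_j=3\sigma v_j^2$. The normalized matrix is $M/(3\sigma)$. $\square$

## 6. ALGORITHM FOR DECOMPOSING THE SIMILARITY GRAPH

Let $W$ be symmetric, with Laplacian $L=\mathrm{diag}(W\mathbf 1)-W$ and total weight $|W|=\sum_{ij}W_{ij}$. An additive approximation can miss a weak link between two topics. To obtain relative error, we first find buckets that contain no such bottleneck.

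Given vertex weights $d$ and a partition into buckets, put $D=\mathrm{diag}(d)$. Let $\Pi$ subtract from a vector its $d$-weighted mean on each bucket. Vertices with zero rows form singleton buckets with $d_i=0$, on which $\Pi$ is zero. They are left out whenever $D$ is inverted.

**THEOREM 5.** *Let $2^{-\Lambda}\le\delta<1$. With $(\Lambda/\delta)^{O(1)}$ calls of accuracy $(\delta/\Lambda)^{O(1)}$ and $n(\Lambda/\delta)^{O(1)}$ further steps, one can find weights $2W\mathbf 1\le d\le4W\mathbf 1$ and a random partition with two properties. The expected weight between buckets is at most $\delta|W|$, and whp*

$$\Pi^\top D\,\Pi\preceq8hL,\qquad h=O(\Lambda^3/\delta^2).$$

**PROOF.** Let $d$ be three times an estimate of $W\mathbf 1$, so that $L\preceq D$. The matrix $P=I-D^{-1}L$ is stochastic and reversible with respect to $\mu=d/\sum_id_i$. It has $P_{ii}\ge1/2$ and spectrum in $[0,1]$.

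We have $P=D^{-1}(W+\mathrm{diag}(d-W\mathbf 1))$ and $d-W\mathbf 1\ge W\mathbf 1$. Relative estimates for $W$ thus give relative estimates for $P$. Successive weighted queries give a sum oracle for $P^h$, whose nonzero entries are at least $2^{-O(h\Lambda)}$.

Apply Theorem 2 to $P^h$ independently $k=O(\Lambda)$ times, with $\eta=\delta/(10k)$. A bucket consists of vertices that agree on all $k$ hashes.

*Weight between buckets.* Let $p_i^s$ be row $i$ of $P^s$, and let $\Phi_s$ be the $\mu$-average of the entropies of these rows. Since $p_i^{s+1}=\sum_jP_{ij}p_j^s$,

$$\Phi_{s+1}-\Phi_s=\sum_{i,j}\mu_iP_{ij}\,\mathrm{KL}(p_j^s\,\|\,p_i^{s+1}).$$

By data processing these increments are nonincreasing. Their sum is at most $\ln n$. With $\gamma=\sqrt{2\ln n/h}$, the inequalities of Pinsker and Jensen give

$$\sum_{i,j}\mu_iP_{ij}\|p_j^h-p_i^{h+1}\|_1\le\gamma.$$

The diagonal terms give $\sum_i\mu_i\|p_i^h-p_i^{h+1}\|_1\le2\gamma$. Using the triangle inequality and $\mu_iP_{ij}\ge W_{ij}/(4|W|)$, we obtain

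$$\sum_{i,j}W_{ij}\|p_i^h-p_j^h\|_1\le12\gamma|W|.$$

Apart from its failure event, one hash separates $i$ and $j$ with probability at most $\eta+\|p_i^h-p_j^h\|_1$. The expected separated weight is therefore at most $(k\eta+12k\gamma+2^{-c\Lambda})|W|$. This is at most $\delta|W|$ for a suitable $h=O(\Lambda^3/\delta^2)$.

*Inside a bucket.* A pair with $\mathrm{Jac}(P^h)_{ij}<1/2$ satisfies all $k$ independent events $E^+_{ij}$ with probability at most $0.6^k$. So whp every pair in a bucket has $\sum_v\min(P^h_{iv},P^h_{jv})\ge1/2$.

For a real vector $z$, put $e_i=\sum_vP^h_{iv}(z_i-z_v)^2$. For such a pair,

$$(z_i-z_j)^2\le4\sum_v\min(P^h_{iv},P^h_{jv})\bigl[(z_i-z_v)^2+(z_j-z_v)^2\bigr]\le4(e_i+e_j).$$

Summing over buckets $X$, with $d(X)=\sum_{i\in X}d_i$,

$$z^\top\Pi^\top D\Pi z=\sum_X\frac1{2d(X)}\sum_{i,j\in X}d_id_j(z_i-z_j)^2\le4\sum_id_ie_i=8z^\top D(I-P^h)z.$$

Since $1-x^h\le h(1-x)$ on $[0,1]$, this is at most $8h\,z^\top Lz$. $\square$

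---

**Algorithm 2** DECOMPOSE$(W)$

1. Set $W_0=W$, $\delta=2^{-\sqrt\Lambda}$ and $\ell^*=\Theta(\sqrt\Lambda)$.
2. For $0\le\ell<\ell^*$, apply Theorem 5 to $W_\ell$, obtaining $D_\ell$ and $\Pi_\ell$.
3. After each application, define $W_{\ell+1}$ implicitly by keeping only the entries of $W_\ell$ between different buckets.

---

**THEOREM 6.** *Let $W$ be symmetric with a sum oracle, and write $\Gamma=2^{O(\sqrt\Lambda)}\varepsilon^{-O(1)}$. With $\Gamma$ calls of accuracy $1/\Gamma$ and $n\Gamma$ further steps, one can whp construct:*

*(i) a symmetric matrix $\tilde L$, applicable to any vector in time $n\Gamma$, with $(1-\varepsilon)L\preceq\tilde L\preceq(1+\varepsilon)L$;*

*(ii) the connected components, and an embedding in dimension $O(\Lambda/\varepsilon^2)$ whose squared distances within components equal commute times up to $1\pm\varepsilon$.*

**PROOF.** We first supply a sum oracle for $W_\ell$. Color every bucket of the first $\ell$ partitions red or blue, independently and uniformly. Let $Y$ be the set of vertices whose buckets are all red, and $Y'$ the set whose buckets are all blue. Then $\Pr[i\in Y,\ j\in Y']$ is $4^{-\ell}$ if all these partitions separate $i$ and $j$, and is zero otherwise.

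To answer a query $X$, average $4^\ell\,\mathbf 1[i\in Y]\,(W\mathbf 1_{X\cap Y'})_i$ over $O(4^\ell\Lambda/\eta^2)$ colorings. A Chernoff bound for each pair shows that the answer has accuracy $O(\eta)$ whp. The overhead $4^\ell$ is $2^{O(\sqrt\Lambda)}$.

Next, $\mathbb E|W_\ell|\le\delta^\ell2^{3\Lambda}$, while a nonzero $W_\ell$ has weight at least $2^{-\Lambda}$. Hence $W_{\ell^*}=0$ whp.

Let $L_\ell$ be the Laplacian of $W_\ell$, and put $\Delta_\ell=L_\ell-L_{\ell+1}$. This is the Laplacian of the edges inside buckets at level $\ell$. Therefore

$$\Delta_\ell=\Pi_\ell^\top\Delta_\ell\Pi_\ell\preceq\Pi_\ell^\top D_\ell\Pi_\ell\preceq8hL_\ell\preceq8hL.$$

Summing over levels, with $\kappa=8h\ell^*=2^{O(\sqrt\Lambda)}$,

$$L\preceq H:=\sum_\ell\Pi_\ell^\top D_\ell\Pi_\ell\preceq\kappa L.\tag{1}$$

*Part (i).* Apply Theorem 4 with error $\zeta$ to $W_\ell$ and to $W_{\ell+1}$. In both cases use the diagonal of $D_\ell$ for $a$ and $b$. Also estimate their row sums to accuracy $\zeta$. Subtracting and symmetrizing gives $\tilde\Delta_\ell$ with

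$$-O(\zeta)D_\ell\preceq\tilde\Delta_\ell-\Delta_\ell\preceq O(\zeta)D_\ell.$$

Set $\tilde L=\sum_\ell\Pi_\ell^\top\tilde\Delta_\ell\Pi_\ell$. Then $\tilde L-L$ lies between $-O(\zeta)H$ and $O(\zeta)H$. By (1), it suffices to take $\zeta=\Theta(\varepsilon/\kappa)$.

*Part (ii).* Add one vertex for each bucket at each level, joined to each member $i$ with weight $(D_\ell)_{ii}$. Eliminating these vertices leaves the Laplacian $H$. By (1), this sparse graph gives the components of $W$. The solver of [23] applies $H^+$ to $b$ bits of relative accuracy in time $n(\Lambda b)^{O(1)}$.

Write $H=F^\top F$, where $F$ stacks the matrices $D_\ell^{1/2}\Pi_\ell$. Put $Z=H^+F^\top$ and $B=Z^\top\tilde LZ$. The nonzero eigenvalues of $B$ lie in $[1/(2\kappa),2]$, its range is that of $Z^\top$, and $ZB^+Z^\top=\tilde L^+$.

Truncating the binomial series of $x^{-1/2}$ about $2$ gives a polynomial $q$ of degree $O(\kappa\log(\kappa/\varepsilon))$ with relative error $\varepsilon$ on this interval. For $i,j$ in one component,

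$$\|q(B)Z^\top(\mathbf 1_i-\mathbf 1_j)\|^2$$

is thus within $1\pm O(\varepsilon)$ of their effective resistance.

A Gaussian projection to $O(\Lambda/\varepsilon^2)$ dimensions preserves all these norms whp. We compute it by applying $Zq(B)$ to each Gaussian vector. This takes $(\kappa\Lambda/\varepsilon)^{O(1)}$ applications of operators of norm $2^{O(\Lambda)}$, so $b=(\kappa\Lambda/\varepsilon)^{O(1)}$ makes the solver errors negligible.

Commute time is effective resistance times the total weight of the component [7]. The oracle estimates that weight, and we rescale each component accordingly. $\square$

### 6.1 Time complexity analysis

**PROOF OF THEOREM 1.** If $\varepsilon<1/N$, forming the matrices explicitly meets the bounds. Otherwise we may take $\Lambda=O(t\log N)$, since each order reduces the smallest nonzero entry by at most a polynomial factor.

Let $T_t(\eta)$ be the cost of a sum query at order $t$. We have $T_0(\eta)=O(N)$, and Theorem 3 gives

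$$T_t(\eta)\le(\Lambda/\eta)^{O(1)}\bigl(N+T_{t-1}(\Omega(\eta))\bigr).$$

For fixed $t$ this yields $T_t(\eta)=N(\log N/\eta)^{O(t)}$. Weighted queries give (a). Theorem 2, applied at order $t-1$, gives (b).

For (c), construct $\tilde S$ by Corollary 1. Block Krylov iteration [21] finds, with probability $0.99$, a rank-$k$ approximation of $\tilde S$ with spectral error at most $(1+\varepsilon)\sigma_{k+1}(\tilde S)$. It uses $O(k\varepsilon^{-1/2}\log N)$ products and $N(k\log N/\varepsilon)^{O(1)}$ further steps. Since $\sigma_{k+1}(\tilde S)\le\sigma_{k+1}(S)+\varepsilon\|S\|$, rescaling $\varepsilon$ gives (c).

For (d), apply Theorem 6 to $W=S$ if $S=\mathrm{Jac}(M)$. If $S=\mathrm{Con}(M)$, use $W=\mathrm{Ov}(M)$, which defines the same random walk. $\square$

### 6.2 Remarks

#### 6.2.1 Other implicit matrices

The same recurrence covers every fixed formula built by sums, transposes and products $\odot_\varphi$ from sparse nonnegative matrices with entries of polynomial range. Ordinary multiplication is the case $\varphi(x,y)=xy$. An entrywise sublinear map $f$ is the case $\varphi(x,y)=f(x)y$ with $M'=I$.

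Theorems 2, 4 and 6 therefore apply to the smoothed co-occurrence matrix with entries $\log(1+(AA^\top)_{ij})$. They also apply to the graph joining all vertices within a fixed number of hops in a sparse graph.

#### 6.2.2 Sublinearity is necessary

The next statement is in the spirit of the zero-one laws for streams [5].

**PROPOSITION 1.** *Let $f\ge0$, $0<a<b$ and $K\ge2$. Suppose that $f(b)/b\ge Kf(a)/a$ with $f(b)>0$, or that $f(a)\ge Kf(b)$ with $f(a)>0$. Estimating all row sums of $(f(M_{ij}))$ within a factor $1.2$, with probability $2/3$, requires $\Omega(\eta K)$ oracle calls of accuracy $\eta$. This holds already in dimension at most $Kb/a$.*

**PROOF.** In the first case take an $m\times m$ matrix of $a$'s, with $m=\lfloor Kb/a\rfloor$, and possibly change one random entry to $b$. In the second case take a matrix of $b$'s, with $m=\lfloor K\rfloor$, and possibly change one random entry to $a$. The change makes one transformed row sum positive and at least $3/2$ times its former value, so it must be detected.

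The oracle may ignore the change on query sets of size at least $b/(a\eta)$ in the first case, or $2/\eta$ in the second. A smaller set contains the changed row or column with probability $O(1/(\eta K))$. A union bound over the queries made on the unchanged matrix finishes the proof. $\square$

In particular, hard thresholds between orders cannot be added to Theorem 3.

#### 6.2.3 High accuracy is hard

As for other kernel computations [2], the dependence on $\varepsilon$ is unlikely to be polylogarithmic.

**PROPOSITION 2.** *If Theorem 1(a) held for $t=1$ in time $N^{2-\gamma}\log^{O(1)}(1/\varepsilon)$ with fixed $\gamma>0$, then the randomized Orthogonal Vectors conjecture would fail in the same machine model.*

**PROOF.** The conjecture rules out time $n^{2-\Omega(1)}$ for deciding whether two families $\mathcal U,\mathcal V$, each of $n$ subsets of a set of size $d=\lceil\log^2n\rceil$, contain a disjoint pair. Pad all sets to size $d$, using separate dummy elements for the two families. For each $p=1,\dots,d$, form an instance with $p$ further dummies in every set of $\mathcal U$.

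The Jaccard row sum of $u\in\mathcal U$ over $\mathcal V$ is

$$\sum_{s=1}^d\frac{s\,c_s}{2d+p-s},$$

where $c_s$ counts the sets meeting $u$ in $s$ elements. These $d$ equations form a nonsingular Cauchy system whose inverse has entries of $d^{O(1)}$ bits. Accuracy $2^{-d^{O(1)}}$, with success amplified by medians, determines the integers $c_s$. Finally, $u$ is disjoint from some set exactly when $\sum_sc_s<n$. $\square$

## 7. CONCLUSIONS

For polynomially bounded counts, Jaccard and containment matrices of every fixed order admit approximate nonnegative products and additive low-rank approximations in near-linear time. Jaccard matrices of every fixed order can be hashed in the same time. Commute times for both measures can be embedded in almost-linear time.

The results are asymptotic, the exponents are large, and we report no experiments. We do not compute the strongly connected components of the thresholded containment graph used in [16]. Two questions remain: whether the factor $2^{O(\sqrt{\log N})}$ can be made polylogarithmic, and whether the running time can be made polynomial in the order $t$.
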